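\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\CU}{C_{\mathrm{U}}}
\newcommand{\CF}{C_{\mathrm{F}}}
\newcommand{\CK}{C_{\mathrm{K}}}

\title{MULTIPATH CHANNELS WITH UNKNOWN DELAYS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Discrete-time, noncoherent, multipath fading channels are studied when the transmitter knows the variances of the path gains but has no knowledge of, and no bound on, the path delays. For independent paths with summable variances and memoryless, uniformly regular fading, the compound capacity is determined up to an absolute constant factor and an additive constant. It is unbounded in the transmit power if, and only if, the total variance of all but the $j$ strongest paths decays faster than double-exponentially along a subsequence of $j$. With $M$ paths the pre-loglog is of order $1/M$, and with two paths it equals $2/3$.
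\end{abstract}

\section{Introduction}
This paper asks how much of the capacity of a noncoherent multipath fading channel is available, at high signal-to-noise ratio (SNR), to a transmitter that knows how strong the paths are but not when they arrive. Noncoherent means that the terminals know the path gains only through their probability law.

With a single path whose gain has finite differential entropy rate, capacity behaves like $\log\log\mathrm{SNR}$, as Lapidoth and Moser proved \cite{LM}. Koch and Lapidoth treated paths of delays $j=0,1,2,\ldots$ and variances $\alpha_j$. They found \cite{KLb} that capacity saturates when the variances decay exponentially, and that it does not saturate when
\begin{equation}\label{eq:dexp}
\lim_{j\to\infty}\frac1j\log\log\frac1{\alpha_j}=\infty .
\end{equation}
In \cite{KLu} they replaced the \emph{double-exponential} condition \eqref{eq:dexp} by the much weaker requirement that the decay be faster than \emph{exponential}. For any finite number of paths they showed that the pre-loglog, i.e., the limiting ratio of capacity to $\log\log\mathrm{SNR}$, equals $1$ \cite{KLj}.

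The last two results come from a scheme in which a silent guard interval is followed by symbols of increasing power. The guard interval must outlast every echo that is stronger than the noise, so the scheme needs a bound on the delays of these echoes. In a sparse channel the variances provide no such bound. One would like to know whether a different scheme could achieve the same results without it.

We show that none can. For every summable sequence of variances we determine, up to constants, the largest rate at which one codebook is reliable for all delays. The double-exponential condition turns out to be essentially necessary, and the pre-loglog is inversely proportional, up to constants, to the number of paths. We also show that this loss is caused by the transmitter's ignorance and not by the existence of bad delays.

The cost of unknown delays in the wideband limit was studied by Telatar and Tse \cite{TT}. For sparse block-fading channels at high SNR, Kannu and Schniter \cite{KS} showed that not knowing the delays leaves the pre-log unchanged. A double-exponential sufficient condition also appears in \cite{VKV}, for networks of uncoordinated users; the converse there covers exponential or slower decay. To our knowledge, no converse at the double-exponential scale was known for multipath channels.

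\subsection{Channel Model}
The inputs $x_1,\ldots,x_n\in\mathbb{C}$ produce the outputs
\begin{equation}
Y_k=\sum_{j=0}^{\infty}H_k^{(j)}x_{k-d_j}+Z_k,\qquad k=1,\ldots,n,
\end{equation}
where $x_i=0$ for $i\le0$. The \emph{delay pattern} $\dd=(d_0,d_1,\ldots)$ consists of distinct nonnegative integers with $d_0=0$. The noise samples $Z_k$ are standard circularly-symmetric complex Gaussians. The gain $H_k^{(j)}$ has mean zero, variance $\alpha_j$, and a law that does not depend on $k$. All gains and noise samples are independent of each other and of the inputs. We assume $\alpha_0>0$, number the echoes so that $\alpha_1\ge\alpha_2\ge\cdots$, and assume that the variances are summable. We normalize their sum to one and write
\begin{equation}
\tau_j\triangleq\sum_{i\ge j}\alpha_i,\qquad \tau_0=1.
\end{equation}
The fading is assumed to be \emph{uniformly regular}: for some $\gamma<\infty$,
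\begin{equation}\label{eq:reg}
h\bigl(H_k^{(j)}\bigr)\ge\log(\pi e\alpha_j)-\gamma\quad\text{whenever }\alpha_j>0 .
\end{equation}
Rayleigh fading corresponds to $\gamma=0$. Logarithms are natural.

Given the inputs, $Y_k$ has variance $S_k\triangleq1+\sum_j\alpha_j|x_{k-d_j}|^2$, and the entropy power inequality \cite{CT} gives
\begin{equation}\label{eq:epi}
h(Y_k\mid x_1,\ldots,x_n)\ge\log(\pi eS_k)-\gamma .
\end{equation}

\subsection{Channel Capacity}
A code of rate $R$ assigns to each of $\lceil e^{nR}\rceil$ equiprobable messages a codeword with $\sum_k|x_k|^2\le nP$. With our normalization, $P$ is the SNR. The decoder may depend on $\dd$. Let $\epsilon_n(\dd)$ be the average error probability. We compare three quantities.
\begin{itemize}
\item The \emph{compound capacity} \cite{BBT} $\CU(P)$ is the supremum of the rates of code sequences with $\sup_{\dd}\epsilon_n(\dd)\to0$.
\item $\CF(P)$ is defined in the same way, except that we only require $\epsilon_n(\dd)\to0$ for every fixed $\dd$.
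\item $\CK(P)$ is the infimum over $\dd$ of the capacity when the codes may depend on $\dd$.
\end{itemize}
Clearly $\CU\le\CF\le\CK$. For comparison we recall what is known for consecutive delays, with capacity $C(P)$ defined through mutual information.

\begin{theorem}[Koch and Lapidoth \cite{KLb,KLu,KLj}]
Let $d_j=j$ be known to both terminals. If $\varliminf_j\alpha_{j+1}/\alpha_j>0$, then $C(P)$ is bounded. If $\frac1j\log\frac1{\alpha_j}\to\infty$, then it is unbounded. If only finitely many $\alpha_j$ are positive, then $C(P)/\log\log P\to1$.
\end{theorem}

\subsection{Main Results}
Define the \emph{effective number of paths} at power $Q$, and an associated rate, by
\begin{equation}
N(Q)\triangleq\sum_{j\ge0}\min\{1,\alpha_jQ\},\qquad
\Psi(P)\triangleq\sup_{1\le Q\le P}\frac{\log(1+\log Q)}{N(Q)} .
\end{equation}
Throughout, $c$ denotes absolute constants, and $K$ denotes constants that may depend on the laws of the path gains but not on $P$ or $\dd$.

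\begin{theorem}\label{thm:main}
For the above channel model and all $P\ge1$,
\begin{equation}
\tfrac12\Psi(P)-K\le\CU(P)\le c\,\Psi(P)+K .
\end{equation}
\end{theorem}
\begin{proof}
See Sections~\ref{sub:upper} and \ref{sub:unknown}.
\end{proof}

\begin{corollary}\label{cor:iff}
For the above channel model, with $1/0\triangleq\infty$,
\begin{equation}\label{eq:iff}
\Bigl(\sup_P\CU(P)=\infty\Bigr)\iff
\Bigl(\varlimsup_{j\to\infty}\frac1j\log\log\frac1{\tau_j}=\infty\Bigr).
\end{equation}
\end{corollary}
\begin{proof}
Both sides hold if some $\tau_j$ is zero, so assume otherwise. We have $N(Q)\le j+Q\tau_j$ for all $j$, with equality for some $j$ when $Q\ge1/\alpha_0$. Taking $Q=1/\tau_j$ shows that the right-hand side of \eqref{eq:iff} makes $\Psi$ unbounded. Conversely, if $\Psi$ is unbounded, then $N(Q)=j+Q\tau_j=o(\log\log Q)$ along a sequence $Q\to\infty$. Along it, $j=o(\log\log Q)$ and eventually $1/\tau_j\ge\sqrt Q$, which gives the right-hand side.
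\end{proof}

Condition \eqref{eq:dexp} implies the right-hand side of \eqref{eq:iff}. In the other direction, $\CU$ is bounded whenever $\log\log(1/\alpha_j)=O(j)$. For example, it is bounded when $\alpha_j\propto\exp(-e^j)$.

\begin{theorem}\label{thm:finite}
Suppose that in the above model exactly $M<\infty$ variances are positive. Then
\begin{equation}
\frac2{M+1}\le\varliminf_{P\to\infty}\frac{\CU(P)}{\log\log P}
\le\varlimsup_{P\to\infty}\frac{\CU(P)}{\log\log P}\le\frac cM .
\end{equation}
For $M=2$ the limit exists and equals $2/3$.
\end{theorem}
\begin{proof}
The bound $c/M$ follows from Theorem~\ref{thm:main}, because $N(Q)=M$ for large $Q$. For the rest, see Sections~\ref{sub:two} and \ref{sub:unknown}.
\end{proof}

The converses of these theorems use delays that grow with the blocklength. Fixed delays cause the same loss, up to a factor logarithmic in the effective number of paths.

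\begin{theorem}\label{thm:fixed}
For the above channel model and all $P\ge1$, we have $\CF(P)\le c\,\tilde\Psi(P)+K$, where
\begin{equation}
\tilde\Psi(P)\triangleq\sup_{1\le Q\le P}\log(1+\log Q)\,\frac{\log\bigl(eN(Q)\bigr)}{N(Q)} .
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sub:fixed}.
\end{proof}

Thus with $M$ paths the pre-loglog of $\CF$ is at most $c\log(eM)/M$. Moreover, $\CF$ is bounded if $\log\log(1/\alpha_j)=O(j/\log j)$, since $\alpha_jQ<1$ for $j>N(Q)$. A transmitter that knows the delays does better, however they are placed.

\begin{theorem}\label{thm:known}
For the above channel model:
\begin{itemize}
\item[i)] if finitely many variances are positive, then $\CK(P)/\log\log P\to1$;
\item[ii)] if $\alpha_j\le\exp(-\exp(j^\kappa))$ for some $\kappa>1/2$ and all large $j$, then $\CK(P)\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{sub:known}.
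\end{proof}

\section{Proofs of the Upper Bounds}
As in Lapidoth's analysis of noncoherent networks \cite{Lap}, information is carried essentially by the orders of magnitude of those inputs that dominate some output. For an arbitrary codeword we shall find delays under which few inputs do so.

\subsection{Reduction to Counting}
Fix $P\ge1$, put $T\triangleq\lceil\log(1+P)\rceil$, and let $J$ satisfy
\begin{equation}\label{eq:J}
e^T\tau_J\le1 .
\end{equation}
Since $e^T\le2eP$, and since $N$ is nondecreasing with $N(1)=1$,
\begin{equation}\label{eq:psi}
\Psi(e^T)\le\Psi(P)+1,\qquad\tilde\Psi(e^T)\le\tilde\Psi(P)+1 .
\end{equation}
The \emph{levels} of a codeword are $u(i)\triangleq\min\{T,\lfloor\log(1+|x_i|^2)\rfloor\}$, with $u(i)=0$ outside $[1,n]$. Let
\begin{equation}
A_k\triangleq\sum_{j<J}\alpha_je^{u(k-d_j)} .
\end{equation}
A list of sequences \emph{$\Gamma$-covers} a message under $\dd$ if it contains a sequence with $\tilde A_k\le A_k\le\Gamma\tilde A_k$ for $k=1,\ldots,n$.

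\begin{lemma}\label{lem:count}
Consider rate-$R$ codes and patterns $\dd^{(n)}$ with $\epsilon_n(\dd^{(n)})\to0$. Suppose that for all large $n$ a list of at most $e^{nR_0}$ sequences $\Gamma$-covers, under $\dd^{(n)}$, a fraction of the messages that is bounded away from zero. Then $R\le R_0+K$, where $K$ depends only on $\gamma$ and $\Gamma$.
\end{lemma}
\begin{proof}
Discard the vanishing fraction of messages whose conditional error probability exceeds $1/2$. The nonnegative integer sequences
\[
r_i=\lfloor\log(1+|x_i|^2)\rfloor-u(i),\qquad
r'_k=\Bigl\lfloor\sum_{j\ge J}\alpha_j|x_{k-d_j}|^2\Bigr\rfloor
\]
each sum to at most $n$. This follows from the power constraint together with $r_i\le e^{-T}(1+|x_i|^2)$ and \eqref{eq:J}. Each sequence therefore has at most $\binom{2n}n\le4^n$ possible values. Split the covered messages into at most $16^ne^{nR_0}$ classes according to $(\tilde A,r,r')$. Within a class,
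\[
\tilde S_k\triangleq1+\tilde A_k+r'_k+\sum_{j<J}\alpha_je^T\bigl(e^{r_{k-d_j}}-1\bigr)
\]
does not depend on the message, and $\tilde S_k/2\le S_k\le e\Gamma\tilde S_k$. By \eqref{eq:epi} and the Gaussian upper bound on differential entropy, the mutual information between a uniform message of the class and the output is at most $n(\gamma+\log(2e\Gamma))$. By Fano's inequality, the logarithm of the size of the class is at most twice this number plus $2\log2$.
\end{proof}

We shall bound list sizes as follows. Give the objects to be counted positive weights of sum at most one, and call the logarithm of the inverse weight the \emph{cost}. Then at most $e^a$ objects cost at most $a$. An integer $s\ge0$ receives the weight $1/((s+1)(s+2))$, so its cost is at most $1+2\log(1+s)$.

\subsection{A Regularity Lemma}
Let $p\ge n$ be prime and regard $u$, padded with zeros, as a function on $\Z_p$. Let $f(y)\in\mathbb{R}^{T+1}$ be the unit vector indexed by $u(y)$. We write $\E_y$ for the average over $\Z_p$, $\|\cdot\|$ for the Euclidean norm, $\|F\|_2^2=\E_y\|F(y)\|^2$, and $\hat F(\xi)=\E_yF(y)e^{-2\pi i\xi y/p}$. The following is a version of Green's arithmetic regularity lemma \cite{Green}. We include the standard proof.

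\begin{lemma}\label{lem:reg}
For every $0<\delta<1$ there are $b_0>0$ and $D_0<\infty$ such that the following holds for all large primes $p$. For every $u$ there are a set $B\subset\{1,\ldots,\lfloor\delta p\rfloor\}$ with $b\triangleq|B|/p\ge b_0$, a map $\mu$ from $\Z_p$ to the probability vectors on $\{0,\ldots,T\}$, and a function $\rho$ such that
\begin{itemize}
\item[a)] $\|f-\mu-\rho\|_2\le6\delta$;
\item[b)] $\|\mu(\cdot+g)-\mu\|_2\le11\delta$ for all $g\in B$;
\item[c)] $\|\hat\rho(\xi)\|\le\delta b$ for all $\xi$;
\item[d)] $\mu$ belongs to a family of at most $p^{D_0}$ maps that does not depend on $u$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\theta(t)=\frac\delta2\lceil2\pi/\delta\rceil^{-t}$, $t_1=1$, and $t_{i+1}=\lceil(\delta\theta(t_i))^{-2}\rceil$. Rank the frequencies by decreasing $\|\hat f(\xi)\|$. As $\sum_\xi\|\hat f(\xi)\|^2=1$, for some $i\le\lceil\delta^{-2}\rceil$ the ranks in $(t_i,t_{i+1}]$ carry energy at most $\delta^2$. Write $f=f_1+f_2+\rho$, where the three terms contain the ranks up to $t_i$, in $(t_i,t_{i+1}]$, and above $t_{i+1}$. Then $\|f_2\|_2\le\delta$ and $\|\hat\rho(\xi)\|\le t_{i+1}^{-1/2}\le\delta\theta(t_i)$.

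Cut the unit circle into $\lceil2\pi/\delta\rceil$ equal arcs. Classify the integers $1\le g\le\delta p$ by the arcs that contain $e^{2\pi i\xi g/p}$ for the frequencies $\xi$ of $f_1$. Take a largest class, subtract its least element, and delete $0$. The resulting set $B$ has $b\ge\theta(t_i)$ for large $p$, which gives c). Also, $\|f_1(\cdot+g)-f_1\|_2\le\delta$ for $g\in B$.

The function $\bar f(y)=\E_{g\in B}f(y-g)$ takes values in the probability vectors. It satisfies $\|\bar f-f_1\|_2\le3\delta$, since by Parseval's identity the contribution of $\rho$ has norm at most $\delta b\cdot b^{-1/2}$. Round the coefficients of $f_1$ to a fixed grid, obtaining $f_1'$ with $\|f_1'-f_1\|_2\le\delta$, and let $\mu(y)$ be the probability vector nearest to $f_1'(y)$. Then $\|\mu-f_1'\|_2\le4\delta$ and $\|\mu-f_1\|_2\le5\delta$, which gives a) and b). Finally, d) holds because $f_1'$ has a bounded number of frequencies.
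\end{proof}

The lemma makes the levels along a progression of step $d$ nearly pairwise independent. It is essential below that this holds for most individual steps $d\in B$, and not merely after averaging over $d$.

\begin{lemma}\label{lem:pair}
Let $\ell\ne\ell'$ lie in $[-L,L]$, where $p>2L$. In the setting of Lemma~\ref{lem:reg},
\[
\E_y\E_{d\in B}\bigl\|\E_{g\in B}\,f(y-g+\ell d)\otimes f(y-g+\ell'd)-\mu(y)\otimes\mu(y)\bigr\|\le cL\delta .
\]
\end{lemma}
\begin{proof}
Let $F$ be any function with $\|F(y)\|\le1$ for all $y$. Shifting $y$ by $\ell d$, and using that $d\mapsto(\ell'-\ell)d$ is injective, we get
\begin{align*}
&\E_y\E_{d\in B}\bigl\|\E_{g\in B}F(y-g+\ell d)\otimes\rho(y-g+\ell'd)\bigr\|^2\\
&\qquad\le b^{-1}\E_y\E_{z\in\Z_p}\bigl\|\E_{g\in B}F(y-g)\otimes\rho(y-g+z)\bigr\|^2
\le b^{-2}\max_\xi\|\hat\rho(\xi)\|^2\le\delta^2 .
\end{align*}
The second inequality is Parseval's identity in $z$: the inner average is the correlation of $\rho$ with a function of squared norm at most $1/b$. By this bound and a), we may replace the two factors $f$, one after the other, by $\mu$, at an error of $7\delta$ each. By b), moving both arguments to $y$ adds at most $22(L+1)\delta$.
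\end{proof}

\subsection{Masking}
Choose $L\ge1$ so that $J=3L+3$ satisfies \eqref{eq:J}. Put
\[
\beta_\ell\triangleq\alpha_{3\ell+2},\qquad N_1(Q)\triangleq\sum_{\ell=1}^L\min\{1,\beta_\ell Q\}.
\]
By the ordering of the variances and by \eqref{eq:J},
\begin{equation}\label{eq:beta}
\sum_{\ell=1}^L\beta_\ell\le\frac13,\qquad N(Q)\le3N_1(Q)+6\quad\text{for }Q\le e^T .
\end{equation}
Take a prime $2n<p<4n$ and $\delta\le1/(4L+4)$. Given integers $d$ and $g_0<g_1<g_2$ in $[1,\delta p]$, we place the first $J$ paths on three parallel progressions:
\begin{equation}\label{eq:pattern}
d_{3\ell+m}=g_m-g_0+\ell d,\qquad0\le\ell\le L,\quad m=0,1,2.
\end{equation}
If these delays are distinct, we complete them to a pattern by a fixed rule. They are at most $n$, so no wrap-around occurs in $\Z_p$. With $u_m(y)\triangleq u(y-g_m)$ we thus have
\begin{equation}\label{eq:Ak}
A_k=\sum_{m=0}^2\sum_{\ell=0}^L\alpha_{3\ell+m}\,e^{u_m(z-\ell d)},\qquad z=k+g_0 .
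\end{equation}

A \emph{row} of levels $(W_\ell)_{|\ell|\le L}$ \emph{masks} the level $v$ if, for some $0\le\nu\le L$,
\begin{equation}\label{eq:mask}
\sum_{\ell=1}^{\nu}\beta_\ell e^{W_\ell}\ge2e^v\quad\text{and}\quad
\sum_{\ell=\nu+1}^{L}\beta_\ell e^{W_{\nu-\ell}}\ge2e^v .
\end{equation}
The \emph{entry} $(m,y)$ is \emph{masked} if, for some $m'\ne m$, the row $(u_{m'}(y+\ell d))_{|\ell|\le L}$ masks $u_m(y)$.

\begin{lemma}\label{lem:mask}
The terms of \eqref{eq:Ak} that belong to masked entries sum to at most $\frac56A_k$.
\end{lemma}
\begin{proof}
Let $(m,y)$ with $y=z-\ell_0d$ be masked, with witnesses $m'$ and $\nu$.

Suppose that $\ell_0\le\nu$. For $\nu<\ell\le L$, the entry $(m',y+(\nu-\ell)d)$ occurs in \eqref{eq:Ak} with index $\ell_0+\ell-\nu\in[1,\ell]$, and hence with a coefficient of at least $\beta_\ell$. The second inequality in \eqref{eq:mask} gives $e^{u_m(y)}\le A_k/2$. Since the variances sum to one, all terms of this kind contribute at most $A_k/2$.

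Suppose that $\ell_0>\nu$. The first inequality in \eqref{eq:mask} and the ordering of the variances give
\[
\alpha_{3\ell_0+m}e^{u_m(y)}\le\frac12\sum_{\ell=1}^{\nu}\beta_\ell\,\alpha_{3(\ell_0-\ell)+m'}\,e^{u_{m'}(z-(\ell_0-\ell)d)} .
\]
When we sum over such $(m,\ell_0)$, each term of \eqref{eq:Ak} appears on the right at most twice for each $\ell$. By \eqref{eq:beta}, the total is at most $A_k/3$.
\end{proof}

For a probability vector $\mu$ on $\{0,\ldots,T\}$, define
\[
\Lambda_\mu(v)\triangleq\sum_{v'}\mu(v')N_1(e^{v'-v}),\qquad
\phi_\mu(v)\triangleq\min\{1,16/\Lambda_\mu(v)\}.
\]

\begin{lemma}\label{lem:cheb}
Suppose that every pair of coordinates of a random row has a law within $\ell^1$-distance $\varepsilon$ of $\mu\otimes\mu$. Then the row fails to mask $v$ with probability at most $\phi_\mu(v)+L^2\varepsilon$.
\end{lemma}
\begin{proof}
We may assume that $\Lambda=\Lambda_\mu(v)\ge16$. Divide \eqref{eq:mask} by $e^v$ and truncate every summand at $1$. Under $\mu$, the $L$ summands have means of at most $1$ that add up to $\Lambda$. We can therefore choose $\nu$ so that each of the two sums has, under $\mu$, a mean $a\ge(\Lambda-1)/2\ge7$. The mean-square deviation of the actual sum from $a$ is at most $a+L^2\varepsilon$. It thus falls below $2$ with probability at most $(a+L^2\varepsilon)/(a-2)^2\le2/a+L^2\varepsilon/2$. Adding the two bounds proves the lemma.
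\end{proof}

\begin{lemma}\label{lem:cost}
For every $\mu$ there are weights $q_\mu(0),\ldots,q_\mu(T)$ of sum at most one, whose costs are bounded in terms of $T$ and $L$, such that
\[
\sum_v\mu(v)\,\phi_\mu(v)^2\log\frac1{q_\mu(v)}\le c\,\psi,\qquad\psi\triangleq\Psi(P)+1 .
\]
\end{lemma}
\begin{proof}
Let $I_0=\{v:\Lambda_\mu(v)\le1\}$ and $I_i=\{v:2^{i-1}<\Lambda_\mu(v)\le2^i\}$ for $i\ge1$. Since $\Lambda_\mu\le L$, the set $I_i$ is empty once $2^{i-1}\ge L$. For $v\in I_i$ put $s=v-\min I_i$ and $q_\mu(v)=2^{-i-1}/((s+1)(s+2))$. By \eqref{eq:psi} and \eqref{eq:beta},
\[
\log\frac1{q_\mu(v)}\le i+2+2\log(1+s)\le i+2+2\psi\bigl(3N_1(e^s)+6\bigr).
\]
Moreover, $\sum_{v\in I_i}\mu(v)N_1(e^s)\le\Lambda_\mu(\min I_i)\le2^i$, and $\phi_\mu^2\le2^{10}4^{-i}$ on $I_i$. Hence $I_i$ contributes at most $2^{10}4^{-i}(i+2+6\psi2^i+12\psi)$. These terms sum to at most $c\psi$.
\end{proof}

The last series would diverge with $\phi_\mu$ in place of $\phi_\mu^2$. This is why \eqref{eq:pattern} has three progressions: every entry gets two independent chances of being masked. Squaring an uncovered fraction by adding a random translate is a device of Rogers \cite{Rogers}.

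\subsection{The Upper Bound of Theorem~\ref{thm:main}}\label{sub:upper}
Consider rate-$R$ codes with $\sup_\dd\epsilon_n(\dd)\to0$. Fix a codeword, apply Lemma~\ref{lem:reg}, and draw $d,g_0,g_1,g_2$ independently and uniformly from $B$. Describe each of the $3p$ entries $(m,y)$ as follows. A masked entry is described by a blank of weight $1/2$. An unmasked entry is described by its level $v$, with weight $q_{\mu(y)}(v)/2$.

Given $y$ and $d$, the three rows $(u_m(y+\ell d))_{|\ell|\le L}$ are independent and identically distributed (IID). Let $\varepsilon(y,d)$ be the largest $\ell^1$-distance between $\mu(y)\otimes\mu(y)$ and the law of a pair of coordinates of a row. By Lemma~\ref{lem:pair}, the average of $\varepsilon(y,d)$ is $O(\delta)$; here implied constants depend only on $T$ and $L$. By Lemma~\ref{lem:cheb} and the independence of the rows, the entry $(m,y)$ is unmasked and of level $v$ with conditional probability at most
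\[
\mu(y)(v)\,\phi_{\mu(y)}(v)^2+O\bigl(\varepsilon(y,d)\bigr).
\]
By Lemma~\ref{lem:cost}, the expected total cost is at most $3p(\log2+c\psi+O(\delta))$. For a sufficiently small $\delta$, not depending on $n$ or on the codeword, this is at most $c_1\psi n$ with $c_1$ absolute.

Call $(d,g_0,g_1,g_2)$ \emph{good} for the codeword if the total cost is at most $2c_1\psi n$ and the numbers $g_m+\ell d$, $0\le\ell\le L$, $m=0,1,2$, are distinct. The first condition holds with probability at least $1/2$, and the second fails with probability at most $3(2L+1)/|B|$. For large $n$, every codeword therefore has at least $(b_0p)^4/3$ good quadruples. Consequently, one quadruple is good for a fraction of at least $b_0^4/3$ of the messages. Goodness is symmetric in $g_0,g_1,g_2$, so we may order them and use the pattern \eqref{eq:pattern}.

By d) of Lemma~\ref{lem:reg}, these messages have at most $p^{D_0}e^{2c_1\psi n}$ different descriptions. A description determines the sum $\tilde A_k$ of the unmasked terms of \eqref{eq:Ak}, and $\tilde A_k\le A_k\le6\tilde A_k$ by Lemma~\ref{lem:mask}. Lemma~\ref{lem:count} now gives $R\le c\Psi(P)+K$. \qed

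\subsection{Two Paths}\label{sub:two}
Let $M=J=2$. Then $V_k\triangleq\max\{u(k),u(k-d_1)\}$ determines $A_k$ up to the factor $1/\min\{\alpha_0,\alpha_1\}$. Call $y$ a \emph{$d$-peak} if $u(y)\ge\max\{u(y-d),u(y+d)\}$. At a $d_1$-peak $k$ we have $V_{k+d_1}=V_k$. We find a delay with many peaks by the argument of Green's theorem on popular differences \cite{Green}.

For large $n$, take a prime $n\le p\le(1+\delta)n$ and apply Lemma~\ref{lem:reg}. Let $d$ be the difference of two independent uniform elements of $B$. Relative to the uniform law on $\Z_p$, it has the density $\sum_\zeta a_\zeta e^{2\pi i\zeta d/p}$, where $a_\zeta\ge0$ and $\sum_\zeta a_\zeta=1/b$. For scalar functions,
\[
\E_{y,d}\,F_1(y-d)F_2(y)F_3(y+d)=\sum_\zeta a_\zeta\sum_\xi\hat F_1(\xi+\zeta)\hat F_2(-2\xi-\zeta)\hat F_3(\xi).
\]
If one function is a component of $\rho$ and the other two are bounded by $1$, then c) and the Cauchy--Schwarz inequality bound the modulus of this expression by $\delta$. Replacing $f$ by $\mu$ in one factor at a time, and then using b), we obtain
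\[
\E_{y,d}\,f(y-d)\otimes f(y)\otimes f(y+d)=\E_y\,\mu(y)^{\otimes3}+O(\delta),
\]
with a constant depending only on $T$. The second of three IID variables is a maximum with probability at least $1/3$. So the expected fraction of $d$-peaks in $\Z_p$ is at least $1/3-O(\delta)$.

Fix $\varepsilon>0$ and take $\delta$ small. With probability at least $\varepsilon/2$, the fraction of $d$-peaks is at least $1/3-\varepsilon$. Every value of $|d|$ has probability at most $2/|B|$. Hence, for every codeword, a fraction bounded away from zero of the integers $d_1\in[1,\delta p]$ have at least $(1/3-2\varepsilon)n$ peaks in $(d_1,n-d_1]$. Some $d_1$ then has this property for a fraction of the messages that is bounded away from zero. For these messages, $V_1,\ldots,V_n$ is determined by the set of peaks and by at most $(2/3+2\varepsilon)n$ levels. Lemma~\ref{lem:count} and $\varepsilon\to0$ give
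\[
\CU(P)\le\tfrac23\log(T+1)+K,
\]
which is the converse for $M=2$ in Theorem~\ref{thm:finite}. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sub:fixed}
Now let $\psi\triangleq\tilde\Psi(P)+1$, let $J\ge2$ satisfy \eqref{eq:J}, and let $m$ be a large integer. Implied constants depend only on $T$ and $J$. Fix a codeword and pad it with zeros to a length that is a multiple of $m^{2m^2}$; for large $n$ this length is at most $2n$.

\emph{Choice of the delays.} Let $F_i$ be obtained by averaging $f$ over consecutive intervals of length $m^{2i}$. The differences $F_i-F_{i+1}$ are orthogonal, so $\|F_i-F_{i+1}\|_2\le1/m$ for some $0\le i<m^2$. Put $D=m^{2i+1}$ and call the intervals of length $mD$ \emph{blocks}. A time is \emph{interior} if it is not among the first $D$ times of its block. Draw $d_1,\ldots,d_{J-1}$ independently and uniformly from $\{1,\ldots,D\}$.

For a fixed interior $k$, the levels $u(k-d_j)$, $1\le j<J$, are IID. Their law is the average of $f$ over $[k-D,k)$, which differs by $O(1/m)$ from the same average of $F_i$. On average over $k$, this law is therefore within $O(1/m)$ of the empirical law $F_{i+1}(k)$ of the block.

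\emph{The description.} Consider a block, and let $U$ have its empirical law. Let $v\ge0$ be the least integer with $\E\log(1+(U-v)^+)\le4\psi$. We record $v$; the integers $(u(k)-v)^+$ for all $k$ in the block; the integers $s_k=\lceil(v-\log A_k)^+\rceil$ for interior $k$; and $\lfloor\log A_k\rfloor\in[-1,T]$ for the other $k$.

These data determine every $A_k$ up to a factor $e$. This is clear unless $k$ is interior and $s_k=0$. In that case, the sum $A_k^*$ of the terms with level above $v$ is known, and $\max\{A_k^*,e^v\}\le A_k\le A_k^*+e^v$.

\emph{Its cost.} The first and last items cost $O(1/m)$ per symbol, and the second costs at most $1+8\psi$ per symbol. For the third, suppose first that the levels $U_j=u(k-d_j)$, $1\le j<J$, are IID copies of $U$. We have $s_k\le v+1$. For $1\le s\le v$, the Chernoff bound gives
\[
\Pr(s_k>s)\le\Pr\Bigl(\sum_{1\le j<J}\min\{1,\alpha_je^{U_j-v+s}\}<1\Bigr)\le e^{1-\Lambda/2},
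\]
where the mean $\Lambda$ of the sum is at least $\E N(e^{U-v+s})-2$ by \eqref{eq:J}. By \eqref{eq:psi} and the minimality of $v$,
\[
\E N(e^{U-v+s})\ge\frac{\log(eN(e^s))}{\psi}\,\E\log\bigl(1+(U-v+1)^+\bigr)\ge4\log\bigl(eN(e^s)\bigr).
\]
Thus $\Pr(s_k>s)\le N(e^s)^{-2}\le(\psi/\log(1+s))^2$, and
\[
\E\log(1+s_k)=\sum_{s\ge0}\Pr(s_k>s)\log\frac{s+2}{s+1}\le c\psi .
\]
Passing to the true law of the levels adds $O(1/m)$ on average over $k$.

For large $m$, the expected total cost is at most $c\psi n$, and the delays are distinct with probability at least $1-J^2/m$. So every codeword has an index $i$ and distinct delays, none exceeding $m^{2m^2}$, for which its cost is at most $2c\psi n$. Complete these delays to a pattern by a fixed rule. The index and the pattern range over a finite set that does not depend on $n$. One choice therefore serves a fixed fraction of the messages, and the error probability vanishes uniformly over this finite set. Lemma~\ref{lem:count} completes the proof. \qed

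\section{Proofs of the Lower Bounds}
\subsection{A Coding Lemma}
Let $Q$ be large, and in this section put
\[
\lambda\triangleq\log\log Q,\qquad T\triangleq\Bigl\lfloor\frac{\log Q}{16\lambda}\Bigr\rfloor,
\]
so that $\log T=\lambda-O(\log\lambda)$. The level $u\in\{1,\ldots,T\}$ is sent as $x=e^{8\lambda u}$, and the level $0$ as $x=0$. Thus $|x|^2\le Q$. Let $1\le J'\le J$ satisfy
\begin{equation}\label{eq:JJ}
Q\tau_J\le\log Q,\qquad\alpha_j\ge1/\log Q\quad\text{for }j<J' .
\end{equation}
Given levels $u_1,\ldots,u_n$ and a pattern, symbol $i$ is \emph{audible} if $u_i\ge1$ and there is a $j<J'$ such that $k=i+d_j\le n$ and $u_i\ge u_{k-d_{j'}}$ for all $j'<J$.

\begin{lemma}\label{lem:code}
Let $\mathcal{D}$ be a set of patterns and let $1\le T'\le T$. Suppose that for every $n$ there are independent random levels, each taking any given positive value with probability at most $1/T'$, for which the expected number of audible symbols is at least $an-o(n)$, uniformly over $\mathcal{D}$. Then every rate below
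\[
a\log T'-6J'(\gamma+1)-\log(J'+1)
\]
is achievable at power $Q$, with an error probability that vanishes uniformly over $\mathcal{D}$.
\end{lemma}
\begin{proof}
By \eqref{eq:epi}, the relative entropy of $Y_k/\sqrt{S_k}$ with respect to a standard complex Gaussian $G$ is at most $\gamma$. Since $\Pr(|\log|G|^2|>\lambda)\le2e^{-\lambda}$, the data processing inequality gives
\[
\Pr\bigl(\bigl|\log|Y_k|^2-\log S_k\bigr|>\lambda\bigr)\le\frac{\gamma+1}{\lambda-1}\le\frac23\eta,\qquad\eta\triangleq\frac{3(\gamma+1)}\lambda .
\]
Let $\sigma_k=\log(1+\sum_{j<J}\alpha_j|x_{k-d_j}|^2)$. By \eqref{eq:JJ}, $|\log S_k-\sigma_k|\le2\lambda$. The outputs are independent given the codeword. Hence, with probability tending to one uniformly over codewords and patterns, $\log|Y_k|^2$ is within $3\lambda$ of $\sigma_k$ at all but $\eta n$ times. Call two level sequences \emph{confusable} if, under some two patterns in $\mathcal{D}$, their sequences $\sigma$ and $\sigma'$ are within $6\lambda$ of each other at all but $2\eta n$ times. It suffices to find many sequences of which no two are confusable.

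Fix $a'<a$. Call a sequence \emph{typical} if it has at least $a'n$ audible symbols under every pattern in $\mathcal{D}$. Only the numbers $\min\{d_j,n\}$, $j<J$, matter, so there are at most $n^J$ patterns to consider. One level affects the audibility of at most $J^2$ symbols. By McDiarmid's inequality \cite{McD}, the random sequence is typical with probability tending to one.

If symbol $i$ is audible at time $k$, then $|\sigma_k-16\lambda u_i|\le\lambda$ by \eqref{eq:JJ}. If also $|\sigma_k-\sigma'_k|\le6\lambda$, then $u_i$ is the integer nearest to $\sigma'_k/(16\lambda)$. So if a typical sequence is confusable with a given one, at least $(a'-2J'\eta)n$ of its positive levels are determined in this way. We take a union bound over the two patterns, over the symbols concerned, and over their paths. The typical sequences confusable with a given one then have probability at most
\[
n^{2J}(J'+1)^n\,(T')^{-(a'-2J'\eta)n}.
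\]
Select typical sequences greedily, each time deleting those confusable with the one selected. Since $\eta\log T'\le3(\gamma+1)$, this yields the claimed rate.
\end{proof}

Note that the decoder in this proof does not need to know the delays.

\subsection{Unknown Delays}\label{sub:unknown}
Let $\mathcal{D}$ contain all patterns, and let the levels be IID and uniform on $\{1,\ldots,T\}$, so that $T'=T$. This is a discrete form of the log-uniform input of \cite{LM}.

\emph{The lower bound of Theorem~\ref{thm:main}.} Let $1\le Q\le P$. If $Q$ is below a constant, or if $N(Q)>\log Q$, then $\log(1+\log Q)/N(Q)\le K$ and there is nothing to prove. Otherwise, let $J$ be the number of paths with $\alpha_jQ\ge1$, and let $J'=1$. Then $J+Q\tau_J=N(Q)$, so \eqref{eq:JJ} holds. By symmetry, every symbol is audible with probability at least $1/J\ge1/N(Q)$. Lemma~\ref{lem:code} gives
\[
\CU(P)\ge\frac{\log T}{N(Q)}-K\ge\frac{\log(1+\log Q)}{2N(Q)}-K .
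\]
It remains to take the supremum over $Q$. \qed

\emph{The lower bound of Theorem~\ref{thm:finite}.} Take $Q=P$ and $J=J'=M$. By Lemma~\ref{lem:code}, it suffices to show that under every pattern at least $2n/(M+1)$ symbols are audible on average. For consecutive delays, $2/(M+1)$ is the known density of sliding-window extrema of an IID sequence \cite{SWA}. We show that no pattern gives less.

Generate each level as $\lceil Ts\rceil$ from an independent label $s$ that is uniform on $(0,1]$. Sort the $M$ delays as $0=e_1<\cdots<e_M$, and let $w(k)\le M$ be the number of symbols that reach output $k$. Fix a symbol $i$ and its label $s$. Let $I$ be the number of indices $r$ with $i+e_r\le n$, and put $w_r=w(i+e_r)$. For $r\le I$, output $i+e_r$ is reached by symbol $i$, by $r-1$ later symbols, and by $w_r-r$ earlier ones.

Let $r^*$ be the least $r\le I$ for which all these earlier symbols have labels below $s$, with $r^*=\infty$ if there is none. Then $\Pr(r^*\le r)\ge s^{w_r-r}$. The later labels are independent of $r^*$. Hence symbol $i$ is audible with probability at least
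\begin{align*}
\sum_{r=1}^I\Pr(r^*=r)\,s^{r-1}
&=\sum_{r=1}^I\Pr(r^*\le r)(s^{r-1}-s^r)+\Pr(r^*\le I)\,s^I\\
&\ge\sum_{r=1}^Is^{w_r-1}(1-s)+s^{w_I}.
\end{align*}
The integral over $s$ equals $\sum_r\frac1{w_r(w_r+1)}+\frac1{w_I+1}$. When we sum over $i$, output $k$ occurs $w(k)$ times in the first term. The expected number of audible symbols is thus at least
\[
\sum_{k=1}^n\frac1{w(k)+1}+\frac n{M+1}\ge\frac{2n}{M+1},
\]
as required. \qed

\subsection{Known Delays}\label{sub:known}
We now prove Theorem~\ref{thm:known}. We first remove most paths by signaling only on a Bohr set, as in Katznelson's colorings of Cayley graphs \cite{Katz}. We then shorten the power ramp of \cite{KLu} by deleting binary digits of the time index, as in Valiant's depth reduction \cite{Val}.

Take $Q=P$, $J'=1$, and $J$ satisfying \eqref{eq:JJ}. Fix $\dd$ and $0<\varepsilon\le1$. For $\theta\in[0,1)$, let $\mathcal{J}$ be the set of indices $1\le j<J$ for which $d_j\theta$ is at distance less than $\varepsilon$ from an integer. By averaging, we can choose $\theta$ with $|\mathcal{J}|\le2\varepsilon J$.

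Put $r=\lceil\log_2(\lambda J)\rceil$ and $b_j=\lfloor\log_2d_j\rfloor$. Let $\chi(k)$ be the integer formed by the binary digits of $k$ in the positions $\bigcup_{j\in\mathcal{J}}[b_j,b_j+r]$, kept in their order. Thus $0\le\chi(k)<H\triangleq2^{(r+1)|\mathcal{J}|}$. Call $k$ \emph{good} if
\[
k\bmod2^{b_j+r+1}\ge d_j\quad\text{for all }j\in\mathcal{J}.
\]
The good times have density at least $1-J2^{-r}\ge1-1/\lambda$. For good $k$ and $j\in\mathcal{J}$, the highest digit in which $k$ and $k-d_j$ differ lies in $[b_j,b_j+r]$. Therefore $\chi(k)>\chi(k-d_j)$.

By averaging, there is an $\omega$ such that at least $\varepsilon(1-1/\lambda)n-o(n)$ good times $k\le n$ satisfy $(k\theta+\omega)\bmod1\in[0,\varepsilon)$. Call these times \emph{active}, and put $T'=\lfloor T/H\rfloor$. At an active time we draw the level uniformly from $\{\chi(k)T'+1,\ldots,\chi(k)T'+T'\}$, and at all other times we send level $0$. If $k$ and $k-d_j$ are both active, with $1\le j<J$, then $j\in\mathcal{J}$. So every active symbol is audible. Provided that $T'\ge1$, Lemma~\ref{lem:code} with $\mathcal{D}=\{\dd\}$ shows that the capacity for this pattern is at least
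\begin{equation}\label{eq:known}
\varepsilon\Bigl(1-\frac1\lambda\Bigr)\log\Bigl\lfloor\frac TH\Bigr\rfloor-K,\qquad\text{where }\log H\le2\varepsilon J(r+1).
\end{equation}

For Part i), let $J$ be the number of positive variances and let $\varepsilon=1$. Then $\log H=O(\log\lambda)$, and \eqref{eq:known} is $(1-o(1))\lambda$, uniformly in $\dd$. The matching upper bound follows from Lemma~\ref{lem:count} by listing all level sequences.

For Part ii), the choice $J=\lceil(2\lambda)^{1/\kappa}\rceil$ satisfies \eqref{eq:JJ} for large $Q$, and it gives $r=O(\log\lambda)$. Take $\varepsilon=\min\{1,\lambda/(8J(r+1))\}$. Then $\log H\le\lambda/4$, so \eqref{eq:known} is at least $\varepsilon\lambda/4-K$ for large $Q$. This bound does not depend on $\dd$. It tends to infinity because $\varepsilon\lambda$ is at least a constant times $\min\{\lambda,\lambda^{2-1/\kappa}/\log\lambda\}$ and $\kappa>1/2$. \qed

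\section{Summary}
For memoryless, uniformly regular multipath fading with summable variances, we determined up to constants the largest rate that can be guaranteed without any knowledge of the delays. It is $\log\log Q$ divided by the effective number of paths at power $Q$, maximized over the powers $Q$ available to the transmitter.

The variances $\alpha_j\propto\exp(-\exp(j^\kappa))$, $\kappa>0$, illustrate the results.
\begin{itemize}
\item If the delays are consecutive and known, capacity is unbounded for every $\kappa>0$ \cite{KLu}.
\item If the delays are arbitrary and known, capacity is unbounded, uniformly in the delays, for every $\kappa>1/2$.
\item If the delays are unknown, the compound capacity is unbounded if, and only if, $\kappa>1$. For $\kappa<1$ the achievable rates stay bounded even when reliability is required only for each fixed pattern.
\end{itemize}
The passage from double-exponential to exponential decay in \cite{KLu} therefore depends on the transmitter having information about the delays.

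We have not determined the exact pre-loglog of $\CU$ for three or more paths, whether the logarithmic factor in Theorem~\ref{thm:fixed} can be reduced, or whether the exponent $1/2$ in Theorem~\ref{thm:known} is the best possible.

\end{document}
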